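\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\brak}[1]{\langle\![#1]\!\rangle}
\newcommand{\tset}[1]{[\![#1]\!]}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Glob}{\mathsf{G}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\gass}{\triangleright}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Hold}{\mathsf{Hold}}
\newcommand{\unf}{\mathsf{unfold}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\atom}{\mathsf{at}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\cga}{\ensuremath{\mathsf{TLCGA}}}
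\newcommand{\cgap}{\ensuremath{\mathsf{TLCGA}^{+}}}
\newcommand{\MergeS}{\textup{(Merge$^{*}$)}}
\newcommand{\MergeP}{\textup{(Merge$'$)}}

\title{A short completeness proof for the temporal logic of coalitional
goal assignments, with a repaired Merge axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The temporal logic of coalitional goal assignments (\cga) of Enqvist and
Goranko extends ATL with an operator saying that a single strategy profile
protects the goals of many coalitions at once. We give a short, self-contained
proof of its completeness theorem, for the standard semantics in which
strategies see past actions. The model of a consistent formula is a finite list
of maximal consistent sets arranged in a circle, so the finite model property
and decidability follow at once.

Our axioms are those of Enqvist and Goranko, together with a sound special case
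of a merging scheme which they list as derivable. For one or two agents this
special case is indeed derivable. For three or more agents we show that it is
not, so that their system, as printed, is incomplete without it. The same proof
gives a complete system for the extension \cgap\ with conjunctive goals.
\end{abstract}

\section{Introduction}

Coalition Logic \cite{Pauly} and the alternating-time temporal logic ATL
\cite{AHK} describe what one coalition can enforce against all other agents.
Often, however, several overlapping coalitions have goals, and an agent must
serve all its coalitions with one strategy. To describe this, Enqvist and
Goranko \cite{EG} introduced the logic \cga, a temporal extension of their Group
Protecting Coalition Logic \cite{GE}. Its formula $\brak{\gamma}$ asserts the
existence of a strategy profile under which every coalition $C$ that keeps to
the profile achieves the temporal goal $\gamma(C)$, whatever the others do.

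The main result of \cite{EG} is a sound and complete axiomatization of \cga.
The completeness proof works with formulae in normal form and with finite
labelled trees, called networks. Unfulfilled eventualities are pushed to the
leaves and repaired by attaching further networks, separately for least and
greatest fixpoints, and the model is the limit of infinitely many such repairs.
The finite model property is obtained afterwards, from a translation into a
$\mu$-calculus and a general theorem on coalgebraic fixpoint logics.

Here we build a finite model directly. Call the restriction of a maximal
consistent set to the relevant formulae its \emph{atom}. For each eventuality
$e$ we list maximal consistent sets with distinct atoms, for as long as
possible, so that each entry says that $e$ is reduced in one step to the atoms
already listed. The induction rule shows that every atom containing $e$ gets
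listed. We join these lists into a circle, and let a move to an atom lead to the
\emph{most recent occurrence} of that atom. Then $e$ is verified by one
induction around the circle, starting from the list for $e$.

The statement of the theorem needs one correction. The system of \cite{EG} has
an axiom (Merge), which combines single goals of disjoint coalitions. The proof
there rests on a more general merging operation, and the corresponding scheme
\MergeP\ is listed as derivable. We use only a special case \MergeS\ of that
scheme, and thus no principle beyond those asserted in \cite{EG}. But we have to
count it as an axiom, since with three or more agents it is valid and not
derivable from the others.

\paragraph{Main contributions.}
For any finite non-empty set of agents, and for the play-based semantics of
\cite{EG}, we give:
\begin{itemize}
\item a short proof that the system of \cite{EG} with \MergeS\ is sound and
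complete, already for finite models (Theorem~\ref{thm:main}), and hence that
\cga\ is decidable;
\item a proof that \MergeS\ can be dropped exactly when there are at most two
agents (Proposition~\ref{prop:merge});
\item by the same argument, a complete system for \cgap\
(Corollary~\ref{cor:plus}), which \cite{EG} leaves to future work.
\end{itemize}
The only results used without proof are Lindenbaum's lemma and the
Knaster--Tarski theorem.

\paragraph{Related work and results.}
The closest work is \cite{EG}, and we know of no other completeness proof for
\cga. The fixpoint characterizations in Section~\ref{sec:fix} are from there,
and our proof of them condenses the original one. So are the passage through
one-step completeness and the idea of a game in which agents vote for goal
assignments and settle the rest by a sum of bets. The modular sum is already
used in \cite{Pauly} and in the completeness proof for ATL \cite{GvD}. We
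shorten this step by letting the bets select a \emph{minimal} assignment, which
removes the choice functions and successive strengthenings of \cite{EG}.
Minimal enforceable sets are familiar as the nonmonotonic core of an effectivity
function, cf.\ \cite{GJT}.

Applying induction to a disjunction of atoms, as is also done in \cite{EG}, goes
back to Kozen and Parikh \cite{KP}. Finite canonical models of their kind extend
to the continuous $\mu$-calculus, but filtration fails for fixpoints such as
$\mu x.\Box x$, cf.\ \cite{RV}, and such fixpoints occur here. This is why atoms
are repeated on our circle. Ranking states and serving eventualities in rotation
are ideas from the proofs for CTL \cite{EH} and ATL \cite{GvD}, where finite
fragments are constructed and glued together. The circle with its rule of the
most recent occurrence is a version of that rotation which needs no fragments.
General completeness theorems for flat fixpoint logics are proved algebraically
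in \cite{SaV,ScV}. We do not use them.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls the logic and Section~\ref{sec:fix} its
fixpoint characterizations. Section~\ref{sec:ax} presents the axioms and proves
soundness and one-step completeness. Completeness is proved in
Section~\ref{sec:comp}, and its consequences are drawn in Section~\ref{sec:fmp},
before some closing remarks in Section~\ref{sec:concl}. The appendix, on which
the completeness proof does not depend, shows that \MergeS\ is needed.

\section{Preliminaries and background}\label{sec:prelim}

\subsection{Game forms, models, strategies}

Let $\Agt$ be a finite non-empty set of agents, whose subsets are called
\textbf{coalitions}. A \textbf{game form} over a set $O$ gives each agent a
non-empty set of actions, and each action profile $\zeta$ an outcome
$\out(\zeta)\in O$. We write $\zeta'\sim_C\zeta$ if the two profiles agree on
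$C$.

A \textbf{target} over $O$ is a map $g$ from coalitions to subsets of $O$. A
profile $\zeta$ \textbf{meets} $g$ if $\out(\zeta')\in g(C)$ for all $C$ and all
$\zeta'\sim_C\zeta$. Targets are ordered by pointwise inclusion $\le$, with
greatest element $\one$. The target $g[C\gass Y]$ is $g$ with its value at $C$
changed to $Y$. The target $g|_C$ agrees with $g$ on subsets of $C$ and has
value $O$ elsewhere.

A \textbf{(concurrent game) model} consists of a non-empty set $S$ of states, a
valuation of the atomic propositions, and a game form over $S$ at each state
$s$, with outcomes written $\out(s,\zeta)$. It is \textbf{finite} if it has
finitely many states and actions. A \textbf{play} is an infinite sequence
$s_0\zeta_0s_1\zeta_1\ldots$ with $s_{i+1}=\out(s_i,\zeta_i)$, and a
\textbf{history} is a prefix of a play ending in a state. A \textbf{strategy
profile} $\Sigma$ maps each history to an action profile at its last state. A
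coalition $C$ \textbf{follows} $\Sigma$ on a play if
$\zeta_i\sim_C\Sigma(s_0\zeta_0\ldots s_i)$ for all $i$.

\subsection{Syntax and semantics of TLCGA}

State formulae $\varphi$ (briefly, formulae) and path formulae $\theta$ are
given by
\[
\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\varphi\vee\varphi\mid\brak{\gamma},\qquad
\theta::=\X\varphi\mid\varphi\Until\varphi\mid\Glob\varphi,
\]
where the \textbf{goal assignment} $\gamma$ maps coalitions to path formulae.
Path formulae are evaluated on the state sequence of a play as in LTL. A
strategy profile $\Sigma$ \textbf{witnesses} $\gamma$ at $s$ if, for every $C$,
each play from $s$ on which $C$ follows $\Sigma$ satisfies $\gamma(C)$. We put
$s\Vdash\brak{\gamma}$ iff there is such a witness, and
$\tset{\varphi}=\{s\mid s\Vdash\varphi\}$. In a given model, a set $Z$ of states
may stand in place of a formula, with $\tset{Z}=Z$.

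A \textbf{goal} of $\gamma$ is a pair $C\gass\gamma(C)$ with
$\gamma(C)\ne\X\top$, and the coalitions having goals form the \textbf{support}
of $\gamma$. We identify $\gamma$ with its set of goals, and only these count
towards the length of a formula. The assignment without goals is $\gamma^\top$,
and $\brak{\gamma^\top}$ is identified with $\top$. The assignments
$\gamma[C\gass\theta]$ and $\gamma|_C$ are defined as for targets, with $\X\top$
in place of $O$.

An assignment is \textbf{nexttime} if every $\gamma(C)$ has the form
$\X\varphi_C$. Then $s\Vdash\brak{\gamma}$ iff some action profile at $s$ meets
the target $C\mapsto\tset{\varphi_C}$, and we say that this action profile
witnesses $\gamma$. An assignment is \textbf{long-term} if it has at least one
goal and no $\X$-goal. It is then of \textbf{type $\mathsf U$} if it has a
$\mathsf U$-goal, and of \textbf{type $\Glob$} otherwise.

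\section{Fixpoint characterizations of goal assignments}\label{sec:fix}

\begin{definition}[\cite{EG}]
Let $\gamma$ be a goal assignment and $K$ the union of its support. Let
$\gamma_C$ consist of the $\mathsf U$-goals and $\Glob$-goals of $\gamma|_C$,
and put
\begin{align*}
\Fin(\gamma)&=\bigvee\{\beta\wedge
 \brak{\gamma\setminus\{D\gass\alpha\Until\beta\}}
 \mid (D\gass\alpha\Until\beta)\in\gamma\},\\
\Hold(\gamma)&=\bigwedge\{\alpha\mid (D\gass\alpha\Until\beta)\in\gamma\}
 \wedge\bigwedge\{\chi\mid (D\gass\Glob\chi)\in\gamma\},\\
\rho_C&=\bigwedge\{\varphi\mid (D\gass\X\varphi)\in\gamma|_C\}
 \wedge\brak{\gamma_C},
\end{align*}
omitting empty conjunctions, empty disjunctions and $\brak{\gamma^\top}$ where
they are redundant. The nexttime assignment $\Delta\gamma$ maps $C$ to
$\X\rho_C$ if $C$ is a union of one or more coalitions from the support of
$\gamma$, and to $\X\top$ otherwise. Finally,
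\begin{align*}
\unf(\gamma)&=\Fin(\gamma)\vee(\Hold(\gamma)\wedge\brak{\Delta\gamma}),\\
\ind(\gamma,\psi)&=\Fin(\gamma)\vee
 (\Hold(\gamma)\wedge\brak{\Delta\gamma[K\gass\X\psi]})
 \qquad\text{for long-term }\gamma.
\end{align*}
\end{definition}

For such a union $C$, we have $\gamma_C=\gamma$ exactly when $\gamma$ is
long-term and $C=K$. In particular $\unf(\gamma)=\ind(\gamma,\brak{\gamma})$ for
long-term $\gamma$.

\begin{proposition}\label{prop:fix}
In every model $\tset{\brak{\gamma}}=\tset{\unf(\gamma)}$. If $\gamma$ is of
type $\mathsf U$ (respectively $\Glob$), this set is the least (respectively
greatest) fixpoint of the monotone map $f(Z)=\tset{\ind(\gamma,Z)}$.
\end{proposition}

\begin{proof}
\emph{Left to right.} Let $\Sigma$ witness $\gamma$ at $s$, and suppose
$s\nVdash\Fin(\gamma)$. As $\Sigma$ witnesses every subset of $\gamma$, the
formula $\beta$ is false at $s$ for each goal $D\gass\alpha\Until\beta$. Hence
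$s\Vdash\Hold(\gamma)$, and
\begin{equation}\label{eq:shift}
\text{if }\zeta\sim_C\Sigma(s),\text{ then }h\mapsto\Sigma(s\zeta h)
\text{ witnesses }\gamma_C\text{ at }\out(s,\zeta).
\end{equation}
The arguments of the $\X$-goals of $\gamma|_C$ also hold at these states, so
$\Sigma(s)$ witnesses $\Delta\gamma$.

\emph{Right to left.} If $\beta$ holds at $s$, then $\alpha\Until\beta$ holds on
all plays from $s$, so $\Fin(\gamma)$ implies $\brak{\gamma}$. Now let
$s\Vdash\Hold(\gamma)$ and let $\zeta_s$ witness $\Delta\gamma$ at $s$.
Prescribe $\zeta_s$, and when $\zeta$ has been played, \emph{switch} as follows.
Consider the coalitions $D$ in the support with $\zeta\sim_D\zeta_s$. If there
are none, continue arbitrarily. Otherwise their union $C$ satisfies
$\zeta\sim_C\zeta_s$, so $\rho_C$ holds at the new state, and we continue with a
witness for $\gamma_C$. If $D\gass\theta$ is a goal and $D$ follows this
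strategy profile, then $D\subseteq C$. So an $\X$-goal is achieved by $\rho_C$.
Any other goal holds from the second state on, and by $\Hold(\gamma)$ from the
first.

Thus $\tset{\brak{\gamma}}$ is a fixpoint of $f$ for long-term $\gamma$.

\emph{Type $\mathsf U$.} Let $f(Z)=Z$, and suppose that $\Sigma$ witnesses
$\gamma$ at some $s\notin Z$. Then $s\nVdash\Fin(\gamma)$, so the first
paragraph applies. Since $s\notin f(Z)$, some $\zeta\sim_K\Sigma(s)$ leads to a
state outside $Z$, and by \eqref{eq:shift} the shifted profile witnesses
$\gamma$ there. Repeating this, we get a play on which $K$ follows $\Sigma$ but
no $\mathsf U$-goal is ever fulfilled, a contradiction.

\emph{Type $\Glob$.} Let $f(Z)=Z$. Each $s\in Z$ satisfies $\Hold(\gamma)$ and
has a witness $\zeta_s$ for $\Delta\gamma[K\gass\X Z]$. Starting in $Z$,
prescribe $\zeta_s$ at the current state $s$ for as long as all of $K$ comply,
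which keeps the play in $Z$. At the first deviation within $K$, switch as above.
This is possible because now $C\neq K$. If $D\gass\Glob\chi$ is a goal and $D$
follows this strategy profile, then $\chi$ holds before any switch by
$\Hold(\gamma)$, and after it because $D\subseteq C$. So
$Z\subseteq\tset{\brak{\gamma}}$.
\end{proof}

\section{Axiomatization and one-step completeness}\label{sec:ax}

\subsection{The axiomatic system}

Let $\Ax_0$ be the system of \cite[Section 7.1]{EG}. It consists of classical
propositional logic with modus ponens, the axioms
\begin{description}
\itemsep=1pt
\item[(Triv)] $\brak{\gamma^\top}$;
\item[(Safe)] $\neg\brak{\Agt\gass\X\bot}$;
\item[(Merge)] $\bigwedge_i\brak{C_i\gass\theta_i}\to
 \brak{C_1\gass\theta_1,\dots,C_n\gass\theta_n}$, for pairwise disjoint
 $C_1,\dots,C_n$;
\item[(GrandCoalition)] $\brak{\gamma}\to
 \brak{\gamma[\Agt\gass\X(\varphi\wedge\psi)]}\vee
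 \brak{\gamma[\Agt\gass\X(\varphi\wedge\neg\psi)]}$, if
 $\gamma(\Agt)=\X\varphi$;
\item[(Case)] $\brak{\gamma}\to\brak{\gamma[C\gass\X(\varphi\wedge\psi)]}\vee
 \brak{\gamma|_C[\Agt\gass\X\neg\psi]}$, if $\gamma(C)=\X\varphi$;
\item[(Con)] $\brak{\gamma}\to\brak{\gamma[C\gass\X(\varphi\wedge\psi)]}$, if
 $\gamma(C)=\X\varphi$, $\gamma(D)=\X\psi$ and $D\subseteq C$;
\item[(Fix)] $\unf(\gamma)\leftrightarrow\brak{\gamma}$;
\end{description}
and the rules
\begin{description}
\itemsep=1pt
\item[(G-Mon)] from $\varphi\to\psi$ infer
 $\brak{\gamma[C\gass\X\varphi]}\to\brak{\gamma[C\gass\X\psi]}$;
\item[(R-Ind)] from $\ind(\gamma,\psi)\to\psi$ infer $\brak{\gamma}\to\psi$, for
 $\gamma$ of type $\mathsf U$;
\item[(R-CoInd)] from $\psi\to\ind(\gamma,\psi)$ infer $\psi\to\brak{\gamma}$,
 for $\gamma$ of type $\Glob$.
\end{description}
The system $\Ax$ has, in addition, the axiom
\begin{description}
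\item[(Merge$^*$)] $\brak{\gamma^1}\wedge\dots\wedge\brak{\gamma^n}\to
 \brak{\gamma}$, where the $\gamma^i$ are nexttime, $C_1,\dots,C_n$ is a
 partition of $\Agt$, $\gamma(D)=\gamma^i(D)$ if
 $\emptyset\ne D\subseteq C_i$, and $\gamma(D)=\X\top$ for all other $D$.
\end{description}
It says that disjoint groups can act side by side while keeping the guarantees
of their subgroups. From now on, $\vdash$ and consistency refer to $\Ax$.

The scheme \MergeP\ of \cite{EG} takes one assignment per agent, and keeps a
goal of a non-empty coalition whenever it occurs in the assignments of all
members of that coalition. Giving $\gamma^i$ to the agents in $C_i$ and deleting
surplus goals by (G-Mon), we obtain \MergeS\ from it.\footnote{The full scheme
\MergeP\ is not sound. Let agent $a$ control the next value of $p$, and $b$ that
of $q$, and let $\theta=\X\neg(p\wedge q)$. Then
$\brak{\{a\}\gass\X p,\{a,b\}\gass\theta}$ and
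$\brak{\{b\}\gass\X q,\{a,b\}\gass\theta}$ are true, but no profile secures all
three goals.}

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\Ax$ is valid.
\end{proposition}

\begin{proof}
(Triv), (Safe) and (G-Mon) are immediate. For (Merge) and \MergeS, let each
$C_i$ play its part of the $i$-th witness. (GrandCoalition) holds because $\Agt$
follows a strategy profile on exactly one play from a given state, and (Con)
because $D$ follows it whenever $C$ does. For (Case), let $\Sigma$ witness
$\gamma$ at $s$. If it does not witness the first disjunct, some
$\zeta\sim_C\Sigma(s)$ leads to a state satisfying $\neg\psi$, and changing
$\Sigma(s)$ to $\zeta$ gives a witness for the second. (Fix), (R-Ind) and
(R-CoInd) are sound by Proposition~\ref{prop:fix} and the Knaster--Tarski
theorem.
\end{proof}

\begin{proposition}\label{prop:merge}
If $|\Agt|\le2$, then $\Ax_0$ and $\Ax$ have the same theorems. If
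$|\Agt|\ge3$, then some instance of \MergeS\ in two atomic propositions is not
derivable in $\Ax_0$, so $\Ax_0$ is incomplete.
\end{proposition}

The proof is in the appendix.

\subsection{Atoms}

Fix a finite set $\Phi$ of formulae. We write MCS for a maximal consistent set
of formulae of the \emph{whole} language. The \textbf{atom} $\atom(\Gamma)$ of
an MCS $\Gamma$ is the conjunction, in a fixed order, of those formulae $\psi$
and $\neg\psi$, for $\psi\in\Phi$, that belong to $\Gamma$. It determines which
Boolean combinations of members of $\Phi$ belong to $\Gamma$. Let $W$ be the
finite set of all atoms.

For $Y\subseteq W$ we have $\bigvee Y\in\Gamma$ iff $\atom(\Gamma)\in Y$. A
formula is provable iff it lies in every MCS, so $Y\mapsto\bigvee Y$ preserves
the Boolean operations up to provable equivalence. By (G-Mon), the argument of
an $\X$ may be replaced by a provably equivalent one, and we do so tacitly. For
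a target $g$ over $W$, let $\brak{g}$ be the formula $\brak{\gamma}$ with
$\gamma(C)=\X\bigvee g(C)$ for all $C$.

\subsection{One-step completeness}

\begin{theorem}\label{thm:onestep}
For every MCS $\Gamma$ there is a game form over $W$, with finitely many
actions, in which a target $g$ is met by some action profile iff
$\brak{g}\in\Gamma$.
\end{theorem}

\begin{proof}
The finite set $N=\{g\mid\brak{g}\in\Gamma\}$ is upward closed by (G-Mon) and
contains $\one$ by (Triv). By (Safe), none of its members maps $\Agt$ to
$\emptyset$. Every minimal element $t$ of $N$ has the following properties.
\begin{enumerate}
\item[(a)] \emph{$t(\Agt)$ is a singleton $\{w_t\}$, and $w_t\in t(C)$ for all
$C$.} Otherwise (GrandCoalition) or (Con) would let us shrink $t(\Agt)$ within
$N$.
\item[(b)] \emph{If $w\in t(C)$, then $t|_C[\Agt\gass\{w\}]\in N$.} Apply (Case)
with $\psi=\neg w$. The first disjunct removes $w$ from $t(C)$, so it is
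excluded by minimality.
\item[(c)] \emph{$w_t\in g(\emptyset)$ for all $g\in N$.} Indeed
$\one[\emptyset\gass g(\emptyset)][\Agt\gass\{w_t\}]\in N$ by upward closure and
(Merge), so $\{w_t\}\cap g(\emptyset)\neq\emptyset$ by (Con).
\end{enumerate}

Let $t_0,\dots,t_{\ell-1}$ be the minimal elements of $N$. An action consists of
a \emph{vote} in $N$ and a \emph{bet} in $\mathbb Z/\ell\mathbb Z$. Given a
profile $\zeta$, put $m_\zeta(C)=g(C)$ if $C$ is non-empty and all its members
vote for the same $g$, and $m_\zeta(C)=W$ otherwise. Partitioning the agents by
their votes, we get $m_\zeta\in N$ from \MergeS. Let $i$ be the sum of the bets.
Put $t_\zeta=t_i$ if $t_i\le m_\zeta$, and otherwise let $t_\zeta$ be any
minimal element of $N$ below $m_\zeta$. The outcome of $\zeta$ is $w_{t_\zeta}$.

Suppose $g\in N$. Let everybody vote for $g$ in $\zeta$, and let
$\zeta'\sim_C\zeta$. If $C\neq\emptyset$, then (a) gives
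$\out(\zeta')\in t_{\zeta'}(C)\subseteq m_{\zeta'}(C)=g(C)$. If $C=\emptyset$,
then $\out(\zeta')\in g(C)$ by (c). So $\zeta$ meets $g$.

For the converse, let $\zeta$ be any profile. We show that each
$w\in t_\zeta(C)$ is the outcome of some $\zeta'\sim_C\zeta$. Then every target
met by $\zeta$ lies above $t_\zeta$, and so in $N$. If $C=\Agt$, take
$\zeta'=\zeta$. Otherwise use (b) to choose
$t_j\le t_\zeta|_C[\Agt\gass\{w\}]$. Obtain $\zeta'$ from $\zeta$ by letting the
agents outside $C$ vote for $\one$ and bet so that the sum becomes $j$. Then
$t_j\le t_\zeta|_C\le m_\zeta|_C=m_{\zeta'}$, so $t_{\zeta'}=t_j$ and
$\out(\zeta')=w$.
\end{proof}

\section{Completeness of TLCGA}\label{sec:comp}

Fix a consistent formula $\varphi_0$. Let $\Phi$ consist of the state
subformulae of $\varphi_0$, together with all $\brak{\gamma'}$ such that
$\gamma'\subseteq\gamma$ for some subformula $\brak{\gamma}$. This set is
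finite, and closed under taking subformulae and deleting goals.

\subsection{Eventualities and lists}

Each long-term $\gamma$ with $\brak{\gamma}\in\Phi$ determines an
\textbf{eventuality} $e$ and an operation $F_e$:
\[
\begin{array}{lll}
e=\brak{\gamma}, & F_e(\psi)=\ind(\gamma,\psi)
 &\text{for $\gamma$ of type $\mathsf U$};\\[2pt]
e=\neg\brak{\gamma}, & F_e(\psi)=\neg\ind(\gamma,\neg\psi)
 &\text{for $\gamma$ of type $\Glob$}.
\end{array}
\]
In both cases $\tset{e}$ is the least fixpoint of $Z\mapsto\tset{F_e(Z)}$ in
every model, by Proposition~\ref{prop:fix}. Moreover (Fix), (G-Mon) and the two
induction rules give:
\begin{enumerate}
\itemsep=0pt
\item[(E1)] $\vdash e\leftrightarrow F_e(e)$;
\item[(E2)] if $\vdash\psi\to\psi'$, then $\vdash F_e(\psi)\to F_e(\psi')$;
\item[(E3)] if $\vdash F_e(\psi)\to\psi$, then $\vdash e\to\psi$.
\end{enumerate}

\begin{definition}
A \textbf{list} is a finite sequence $\Gamma_1,\dots,\Gamma_n$ of MCSs. It
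\textbf{justifies} $e$ if, for each position $s$,
\[
e\in\Gamma_s\ \text{ implies }\ F_e(\delta_s)\in\Gamma_s,\qquad\text{where }
\delta_s=\bigvee\{\atom(\Gamma_j)\mid j<s,\ e\in\Gamma_j\}.
\]
\end{definition}

\begin{lemma}\label{lem:list}
For each eventuality $e$ there is a list $B_e$, of length at most $|W|$, such
that every list beginning with $B_e$ justifies $e$.
\end{lemma}

\begin{proof}
Consider the lists that justify $e$ and whose entries all contain $e$ and have
distinct atoms. The empty list is one of them. Let $B_e$ be a longest one, and
$\delta$ the disjunction of its atoms. Then $\vdash\delta\to e$, so
$\vdash F_e(\delta)\to e$ by (E2) and (E1). Hence an MCS containing
$F_e(\delta)$ but not $\delta$ could be appended to $B_e$. So there is no such
MCS, that is, $\vdash F_e(\delta)\to\delta$. By (E3), $\vdash e\to\delta$. At
any position $s$ after $B_e$ in a longer list we therefore have
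$\vdash e\to\delta_s$, and so $\vdash e\to F_e(\delta_s)$ by (E1) and (E2).
\end{proof}

\subsection{Constructing the model}

Concatenate all the lists $B_e$ and one further list, which has one entry for
each atom. Arrange the result $\Gamma_1,\dots,\Gamma_n$ in a circle. For a
position $s$ and an atom $w$, let $\last_s(w)$ be the first position with atom
$w$ in the sequence $s-1,s-2,\dots,s-n$, counted modulo $n$.

\begin{definition}
The states of the model $\mathcal M$ are the positions on the circle. An atomic
proposition is true at $s$ iff it belongs to $\Gamma_s$. The game form at $s$ is
the one given by Theorem~\ref{thm:onestep} for $\Gamma_s$, with each outcome $w$
replaced by $\last_s(w)$.
\end{definition}

Write $|\psi|=\{s\mid\psi\in\Gamma_s\}$, and for a set $Z$ of states put
$Z^s=\bigvee\{w\in W\mid\last_s(w)\in Z\}$. The map $Z\mapsto Z^s$ preserves the
Boolean operations up to provable equivalence. Since the entry at $\last_s(w)$
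has atom $w$,
\begin{equation}\label{eq:bool}
\vdash|\psi|^s\leftrightarrow\psi\qquad
\text{for every Boolean combination $\psi$ of members of $\Phi$.}
\end{equation}
By Theorem~\ref{thm:onestep}, for any sets of states $Z_C$,
\begin{equation}\label{eq:step}
s\Vdash\brak{(C\gass\X Z_C)_{C\subseteq\Agt}}\quad\text{iff}\quad
\brak{(C\gass\X Z_C^s)_{C\subseteq\Agt}}\in\Gamma_s.
\end{equation}

\subsection{The truth lemma and the completeness theorem}

\begin{lemma}\label{lem:truth}
In $\mathcal M$ we have $\tset{\psi}=|\psi|$ for every $\psi\in\Phi$.
\end{lemma}

\begin{proof}
Call any formula $\psi$ \emph{correct} if $\tset{\psi}=|\psi|$. Atomic
propositions and $\top$ are correct, and so are Boolean combinations of correct
formulae. Arguing by induction on length, let $\brak{\gamma}\in\Phi$ and assume
that all shorter members of $\Phi$ are correct. The formulae $\Fin(\gamma)$ and
$\Hold(\gamma)$ are Boolean combinations of these shorter members. So are all
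the arguments $\rho_C$ in $\Delta\gamma$, except for $\rho_K$ when $\gamma$ is
long-term.

If $\gamma$ is not long-term, then $\brak{\Delta\gamma}$ is correct by
\eqref{eq:step} and \eqref{eq:bool}. Hence so is $\unf(\gamma)$, and so is
$\brak{\gamma}$, by (Fix) and Proposition~\ref{prop:fix}.

Let $\gamma$ be long-term, with eventuality $e$. The same reasoning, with an
arbitrary set in place of $\rho_K$, shows that for all $s$ and $Z$,
\begin{equation}\label{eq:key}
s\Vdash F_e(Z)\quad\text{iff}\quad F_e(Z^s)\in\Gamma_s.
\end{equation}
Put $L=\tset{e}$. It suffices to show $L=|e|$. By \eqref{eq:key},
\eqref{eq:bool} and (E1), the set $|e|$ is a fixpoint of
$Z\mapsto\tset{F_e(Z)}$. As $L$ is the least one, $L\subseteq|e|$.

For the other inclusion, rotate the numbering of the circle so that the list
begins with $B_e$. This does not change the model, and by Lemma~\ref{lem:list}
the list now justifies $e$. We show by induction on $s$ that $e\in\Gamma_s$
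implies $s\in L$. Let $e\in\Gamma_s$, so that $F_e(\delta_s)\in\Gamma_s$. Each
disjunct $w$ of $\delta_s$ is the atom of an earlier entry containing $e$. Hence
$\last_s(w)<s$ and $e\in\Gamma_{\last_s(w)}$, so $\last_s(w)\in L$ by the
inductive hypothesis. Thus $\vdash\delta_s\to L^s$, and $F_e(L^s)\in\Gamma_s$ by
(E2). By \eqref{eq:key}, $s\in\tset{F_e(L)}=L$.
\end{proof}

\begin{theorem}[Soundness and completeness of $\Ax$]\label{thm:main}
For a finite set of \cga-formulae, the following are equivalent: it is
$\Ax$-consistent; it is satisfiable; it is satisfiable in a finite model. If
$|\Agt|\le2$, the same holds for $\Ax_0$.
\end{theorem}

\begin{proof}
Satisfiable sets are consistent by Proposition~\ref{prop:sound}. Given a
consistent finite set, let $\varphi_0$ be its conjunction. Some MCS contains
$\varphi_0$, and its atom occurs at some position $s$ of the circle. Then
$\varphi_0\in\Gamma_s$, so $\varphi_0$ is true at $s$ in the finite model
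$\mathcal M$, by Lemma~\ref{lem:truth}. The last claim follows from the first
part of Proposition~\ref{prop:merge}.
\end{proof}

\section{Finite model property and decidability}\label{sec:fmp}

\begin{corollary}\label{cor:fmp}
For fixed $\Agt$, every satisfiable \cga-formula of length $k$ has a finite
model with $2^{O(k)}$ states. Satisfiability in \cga\ is decidable.
\end{corollary}

\begin{proof}
Let $c=2^{|\Agt|}$. We have $|\Phi|\le2^ck$ and $|W|\le2^{|\Phi|}$. The model
$\mathcal M$ has at most $(|\Phi|+1)|W|$ states, and each agent has at most
$2^{2c|W|}$ actions at each state. Truth in a finite model is computable by
recursion on length, using Proposition~\ref{prop:fix}. So it suffices to inspect
all models within these bounds, over the atomic propositions of the formula.
\end{proof}

The logic \cgap\ of \cite{EG} allows each $\gamma(C)$ to be a conjunction of
path formulae. Identifying a conjunction with the set of its conjuncts other
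than $\X\top$, a goal assignment becomes an arbitrary finite set of goals,
possibly several for one coalition. The definitions of Section~\ref{sec:fix}
apply as they stand. Let $\Ax^+$ be the system in this language which has (Fix),
(R-Ind) and (R-CoInd) for these more general assignments, and the remaining
schemes and rules of $\Ax$ for assignments with at most one goal per coalition.

\begin{corollary}\label{cor:plus}
A \cgap-formula is valid iff it is derivable in $\Ax^+$. The logic \cgap\ has
the finite model property and is decidable.
\end{corollary}

\begin{proof}
Sections~\ref{sec:fix} and~\ref{sec:comp} use $\gamma$ only as a finite set of
goals. The remaining schemes and rules are applied only to formulae $\brak{g}$,
to $\Delta\gamma$, and to their variants with other arguments, all of which have
at most one goal per coalition. So the proofs of soundness and completeness
apply unchanged. The set $\Phi$ is still finite and computable, which gives
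decidability as before.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The proof rests on two extremal choices: minimal targets give the games, and
longest lists give the order in which eventualities are fulfilled. It uses the
fact that the argument of $F_e$ lies under exactly one modality and inside no
other fixpoint, so it does not apply as it stands to the full $\mu$-calculus of
goal assignments. It also uses, in Proposition~\ref{prop:fix}, that strategies
can see who has deviated. Axiomatizations for that $\mu$-calculus and for the
path-based semantics, and the complexity questions studied in \cite{EG}, are not
addressed here.

\appendix
\section{Appendix: proof of Proposition~\ref{prop:merge}}

Let $|\Agt|\le2$. A partition of $\Agt$ then has one block or two singleton
blocks. In the first case \MergeS\ follows from (G-Mon), and in the second from
(G-Mon) and (Merge).

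Now let $a,b,c$ be distinct agents. We show that $\Ax_0$ does not derive
\begin{equation}\label{eq:bad}
\brak{\{a\}\gass\X p,\{a,b\}\gass\X q}\wedge\brak{\{c\}\gass\X q}
\to\brak{\{a\}\gass\X p,\{a,b\}\gass\X q,\{c\}\gass\X q},
\end{equation}
which is an instance of \MergeS\ for the partition into $\{a,b\}$ and its
complement. We construct a non-standard state at which any two of the three
goals can be secured together, but not all three.

\paragraph{Five targets.}
Let $O=\{0,1,2\}$ and consider the requirements
\begin{gather*}
P=(\{a\},\{0,1\}),\qquad Q=(\{a,b\},\{0\}),\qquad R=(\{c\},\{0\}),\\
E_1=(\Agt,\{1\}),\qquad E_2=(\Agt,\{2\}).
\end{gather*}
A set of requirements determines a target over $O$. Its value at $C$ is the
intersection of the sets $Y$, over the requirements $(D,Y)$ in the set with
$D\subseteq C$, the empty intersection being $O$. Let $T$ consist of the five
targets $PQ$, $PR$, $QR$, $PE_1$ and $E_2$ obtained in this way.
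\begin{enumerate}
\item[(T1)] \emph{For $t\in T$, the set $t(\Agt)$ is a singleton, and
$t(C)\subseteq t(D)$ whenever $D\subseteq C$.} This is immediate.

\item[(T2)] \emph{If $t\in T$ and $w\in t(C)$, then some $t'\in T$ has
$t'\le t|_C$ and $t'(\Agt)=\{w\}$.} If $t(C)$ is a singleton, take $t$. If
$t(C)=\{0,1\}$, then only $P$ applies within $C$, and we take $PQ$ or $PE_1$. If
$t(C)=O$, then $t|_C=\one$, and we take $PQ$, $PE_1$ or $E_2$.

\item[(T3)] \emph{If $C_1,\dots,C_n$ are pairwise disjoint and
$t_1,\dots,t_n\in T$, then some $t\in T$ has $t(C_i)\subseteq t_i(C_i)$ for all
$i$.} Discard the indices with $t_i(C_i)=O$. Each remaining $C_i$ contains $a$
or $c$, so at most two remain, and with fewer than two the claim is trivial. So
let $a\in C_1$ and $c\in C_2$. Only $R$ can apply to $C_2$, and only $P$ and $Q$
to $C_1$. Take $QR$ if $b\in C_1$, and $PR$ otherwise.
\end{enumerate}

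\paragraph{A non-standard state.}
Make $O$ an ordinary model in which each state leads only to itself, with $p$
true exactly at $0,1$ and $q$ exactly at $0$. Define truth at an extra point $r$
by recursion. Atomic propositions are false, the Boolean clauses are as usual,
and
\[
r\Vdash\brak{\gamma}\ \text{ iff }\ t\le g_\gamma\text{ for some }t\in T,
\qquad\text{where }
g_\gamma(C)=\{w\in O\mid rwww\ldots\text{ satisfies }\gamma(C)\}.
\]
The antecedent of \eqref{eq:bad} is true at $r$, by $PQ$ and $PR$. Its
consequent is false: the goal of $\{c\}$ leaves only $PR$ and $QR$, which fail
the goals of $\{a,b\}$ and $\{a\}$ respectively. It remains to show, by
induction on derivations, that all theorems of $\Ax_0$ are true at $r$.

\paragraph{The axioms.}
(Triv) is clear. (Safe), (GrandCoalition) and (Con) follow from (T1), and
(Merge), for arbitrary path formulae, from (T3). For (Case), let $t\in T$ and
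$t\le g_\gamma$. If $\psi$ holds throughout $t(C)$, then $t$ yields the first
disjunct. Otherwise (T2), applied to some $w\in t(C)$ falsifying $\psi$, yields
the second.

For (Fix), put $h(D)=\{w\in O\mid www\ldots\text{ satisfies }\gamma(D)\}$. For
$w\in O$ we have $w\Vdash\rho_C$ iff $w\in h(D)$ for all $D\subseteq C$. So, by
(T1), $r\Vdash\brak{\Delta\gamma}$ iff $t\le h$ for some $t\in T$. Deleting a
goal $D\gass\alpha\Until\beta$ with $r\Vdash\beta$ does not change $g_\gamma$,
and if $r\Vdash\Hold(\gamma)$ then $h\le g_\gamma$. Hence $\unf(\gamma)$ implies
$\brak{\gamma}$ at $r$. Conversely, let $t\in T$ and $t\le g_\gamma$. If
$r\Vdash\beta$ for some goal $D\gass\alpha\Until\beta$, then
$r\Vdash\Fin(\gamma)$. If not, then $g_\gamma\le h$, and $r\Vdash\Hold(\gamma)$
because no $g_\gamma(D)$ is empty. In both cases $r\Vdash\unf(\gamma)$.

\paragraph{The rules.}
Modus ponens preserves truth at $r$. By Proposition~\ref{prop:sound}, all
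theorems are true at the ordinary states $0,1,2$. This applies to the premise of
(G-Mon), so its conclusion is true at $r$. It also applies to the conclusion
$\brak{\gamma}\to\psi$ of an application of (R-Ind), so
$\ind(\gamma,\brak{\gamma})\to\ind(\gamma,\psi)$ is true at $r$. Together with
(Fix) and the premise $\ind(\gamma,\psi)\to\psi$, which is true at $r$ by the
inductive hypothesis, this gives $r\Vdash\brak{\gamma}\to\psi$. For (R-CoInd),
reverse all these implications. \qed

\end{document}
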